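# Sharp delay and delay-rate scalings in an LMI stability test for fractional-order systems with time-varying delay

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper determines how far the LMI test of Badri and Sojoodi can be improved for linear Caputo systems of order $0<\alpha<1$ with one delay satisfying $0\le d(t)\le\tau$ and $\dot d(t)\le\mu$, where $0\le\mu<1$. The delay enters the test through the coefficients $\tau$ and $1-\mu$, which are replaced here by free parameters $h$ and $\theta$. Up to absolute constants, which are not evaluated, the resulting test is valid in all state dimensions exactly when
$$h\gtrsim\tau^\alpha,\qquad \frac1\theta\gtrsim 1+\alpha\,\log\frac e{1-\mu}\,\log\frac e{1-\min\{\alpha,\mu\}}.$$
Thus the original choice $h=\tau$ can certify unstable systems, while $\theta=1-\mu$ is exponentially conservative as $\mu\to1$. For each fixed fractional order, the best rate factor is of order $1/\log\frac e{1-\mu}$. Its optimality is shown by unstable single-loop systems with smooth periodic delays.

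**Keywords:** fractional-order system, time-varying delay, linear matrix inequality (LMI), small gain, truncated variation.

## 1. Introduction

Fractional-order models describe processes with long memory, and their feedback loops often contain delays that change with time. Usually only a bound $\tau$ on the delay and a bound $\mu$ on its rate of growth are known. Stability tests that use just these two numbers, and that can be checked by convex optimization, are therefore attractive.

In [2] such a test was obtained for integer-order systems by means of free weighting matrices. In [3] a class of Lyapunov–Krasovskii functionals was carried over from integer to fractional order. On this basis, Badri and Sojoodi [1] applied the LMI of [2], unchanged, to every order $0<\alpha<1$, and derived conditions for interval systems and output feedback. A different LMI, based on a fractional Halanay inequality, is given in [4]. It needs no rate bound, but the undelayed term must dominate the delayed one.

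The factor $1-\mu$ in [1, 2] reflects the $L^2$ gain $(1-\mu)^{-1/2}$ of a time-varying delay. This gain is tight [5], and it is a basic ingredient of analysis by integral quadratic constraints [5, 6]. Other operator descriptions of the delay have recently been proposed for integer-order systems [7]. However, a tight operator gain need not be attainable repeatedly around a feedback loop. These works therefore leave open which coefficients a valid fractional-order test must contain.

This paper answers that question for the LMI of [1]. Put
$$L=\log\frac e{1-\mu},\qquad \ell=\log\frac e{1-\alpha},\qquad \Theta=1+\alpha L\min\{L,\ell\}.$$
The contributions are the following, with all constants absolute.

- The LMI is valid when $\tau$ is replaced by $h\ge C_1\tau^\alpha$ and $1-\mu$ by $\theta\le c_1/\Theta$. The same holds for interval systems.
- It is invalid when $h<\tau^\alpha/\pi$ or $\theta>C_2/\Theta$. The dimension of the second counterexample depends on $\alpha$ and $\mu$.
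- The critical loop gain, measured on the integer-order transfer function, is of order $\Theta^{-1/2}$. For fixed $\alpha<1$ this is $L^{-1/2}$, and for $\alpha\le1/L$ it stays bounded away from zero.

To our knowledge, neither the square-root law nor its dependence on the order has appeared before. The proof measures signals by their integrated truncated variation. This norm comes from interpolation between bounded functions and functions of bounded variation; see Bergh and Peetre [8], and Łochowski [9] for truncated variation. Logarithmic bounds for changes of variable in critical Besov spaces go back to Vishik [10], and an argument of that type handles the range $\mu\le\alpha$. The main new steps are Lemma 4, which uses causality to gain a square root, and the matching construction in Theorem 2.

Section 2 formulates the problem and proves the lemmas. Section 3 contains the stability theorem and the counterexamples. Section 4 gives numerical illustrations, and Section 5 concludes.

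**Notations:** $|\cdot|$ is the Euclidean or operator norm, $|x|_Q^2=x^*Qx$, $\hat f$ is the Fourier transform, and $\operatorname{Var}$ is essential total variation. We write $\varepsilon=1-\mu$ and $\delta=1-\alpha$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Preliminaries and problem formulation

Consider the Caputo system
$$D^\alpha x(t)=Ax(t)+Bx(t-d(t)),\quad t>0,\qquad x=\phi\ \text{ on }[-\tau,0],\tag{1}$$
with $0<\alpha<1$, $A,B\in\mathbb R^{n\times n}$ and continuous $\phi$. For $0\le\mu<1$, let $\mathcal D(\tau,\mu)$ consist of the continuous delays satisfying
$$0\le d(t)\le\tau,\qquad d(t)-d(s)\le\mu(t-s)\quad(s<t).$$
The system is *asymptotically stable* if every solution tends to zero and $\sup|x|$ is bounded by a fixed multiple of $\|\phi\|_\infty$.

Let $h,\theta>0$. We say that $\mathrm{LMI}(h,\theta)$ is feasible if there are $P>0$, $Q\ge0$, $Z>0$ and $N,T\in\mathbb R^{3n\times n}$ such that
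$$\begin{aligned}\Psi={}&2x^TPv+|x|_Q^2-\theta|y|_Q^2+h|v|_Z^2-h|e|_Z^2\\&+2X^TN(x-y+he)+2X^TT(v-Ax-By),\qquad X=(x;y;v),\end{aligned}\tag{2}$$
is negative definite in $(x,y,v,e)$. For $h=\tau$ and $\theta=1-\mu$, the matrix of $\Psi$ is the one in inequality (17) of [1].

The pair $(h,\theta)$ is *valid* for $(\alpha,\tau,\mu)$ if, for all $n,A,B$, feasibility implies asymptotic stability for every $d\in\mathcal D(\tau,\mu)$. The problem is to find the valid pairs.

**Lemma 1.**

(a) $\mathrm{LMI}(h,\theta)$ is feasible if and only if, for some $P>0$, $Q\ge0$, $Z>0$, the form
$$2x^TPv+|x|_Q^2-\theta|y|_Q^2+h|v|_Z^2-h^{-1}|x-y|_Z^2,\qquad v=Ax+By,\tag{3}$$
is negative definite in $(x,y)$.

(b) If $A$ is Hurwitz, $B=B_1B_2$ and $\sup_{\operatorname{Re}\lambda\ge0}|B_2(\lambda I-A)^{-1}B_1|^2<\theta$, then $\mathrm{LMI}(h,\theta)$ is feasible for every $h>0$.

**Proof.** (a) Substituting $v=Ax+By$ and $e=(y-x)/h$ in (2) gives (3). Conversely, choose $N$ so that $X^TN=-(x-y)^TZ/h$. On the subspace $v=Ax+By$, the form $\Psi$ equals (3) minus $h^{-1}|x-y+he|_Z^2$. By Finsler's lemma [14], $\Psi$ is negative definite when $X^TT$ is a large negative multiple of $(v-Ax-By)^T$.

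(b) The strict bounded real lemma [14] gives $P>0$ and $\nu>0$ with
$$2x^TP(Ax+B_1u)+|B_2x|^2-\theta|u|^2\le-\nu|x|^2 .$$
Take $u=B_2y$, $Q=B_2^TB_2+\nu I/2$, and $Z$ sufficiently small. ∎

**Lemma 2.** The following facts are known for $0<\alpha<1$.

(a) [11] If $\bar A$ is Hurwitz, then $E_\alpha(\bar At^\alpha)\to0$ and $t^{\alpha-1}E_{\alpha,\alpha}(\bar At^\alpha)\in L^1(0,\infty)$.

(b) [12] For $b>0$, the equation $D^\alpha x=-bx(t-\tau)$ is asymptotically stable if and only if $b\tau^\alpha<(\pi-\alpha\pi/2)^\alpha$.

(c) [13] There is a random variable $\xi>0$ with $\mathbb E e^{-z\xi}=E_\alpha(-z)$ for $z\ge0$. Its moments are $\mathbb E\xi^j=j!/\Gamma(1+j\alpha)$.

For the rest of this section, fix $d\in\mathcal D(1,\mu)$ and extend it by $d(0)$ to negative times. Set
$$Wf(t)=f(t-d(t)),\qquad \Delta=I-W.$$
The map $t\mapsto t-d(t)$ is an increasing bijection with a $1/\varepsilon$-Lipschitz inverse, so $\|Wf\|_2\le\varepsilon^{-1/2}\|f\|_2$.

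For $f,g\in L^2(\mathbb R;\mathbb R^n)$ and $0<\eta\le1/(4L)$, define
$$V_a(g)=\min\{\operatorname{Var}\tilde g:\|g-\tilde g\|_\infty\le a\},\qquad [g]^2=\int_0^\infty V_a(g)\,da,$$
$$K(r,f)=\inf_{g\in L^2}\big([g]+r^{-1/2}\|f-g\|_2\big),\qquad \|f\|_Y=\|f\|_2+\sup_{0<r\le1}r^\eta K(r,f).$$
Infinite values are allowed. The minimum exists by weak-* compactness and lower semicontinuity of variation. Note that $K(r,f)$ is nonincreasing in $r$, while $\sqrt rK(r,f)$ is nondecreasing.

For $p\in\mathbb Z$, let $\Pi_p$ be the projection onto the frequencies $2^p\le|\omega|<2^{p+1}$, and put $e_p(f)=2^{p/2}\|\Pi_pf\|_2$.

**Lemma 3.**

(a) $[\,\cdot\,]$ is a countably subadditive seminorm, $[Wg]\le[g]$, and $[\kappa*g]\le\|\kappa\|_1[g]$.

(b) If $g$ is continuous and locally of bounded variation, then $[g]^2\le\int|g|\,|dg|$.

(c) $[\Pi_pf]\le Ce_p(f)\le CK(2^{-p},f)$ and $\|\min\{1,r|\omega|\}\hat f\|_2\le C\sqrt r\,K(r,f)$.

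(d) $\|\Delta f\|_Y\le C\|f\|_Y$. For $f\in H^1$, also $\|\Delta f\|_Y\le C\|f'\|_2$.

**Proof.** (a) If $g=\sum g_i$ in $L^2$ and the weights $w_i>0$ sum to one, then $V_a(g)\le\sum V_{w_ia}(g_i)$. Hence $[g]^2\le\sum[g_i]^2/w_i$, and optimizing the weights gives subadditivity. The other claims follow by scaling, composing or convolving the minimizer.

(b) The map $x\mapsto x(1-a/|x|)_+$ is 1-Lipschitz and moves points by at most $a$. Thus $V_a(g)\le\int_{|g|>a}|dg|$. Integrate in $a$.

(c) The first inequality follows from (b). For $u>0$,
$$\int\big(|g(t+u)-g(t)|-2a\big)_+dt\le uV_a(g).$$
Integration in $a$ gives $\|g(\cdot+u)-g\|_2^2\le4u[g]^2$. With $u=2^{-p}$, Plancherel's theorem yields $e_p(g)\le C[g]$. Summing over $p$ gives $\|\min\{1,r|\omega|\}\hat g\|_2\le C\sqrt r[g]$. Adding the trivial $L^2$ bounds for $f-g$ proves (c).

(d) We have $K(r,Wf)\le K(\varepsilon r,f)$ and $\varepsilon^{-\eta}\le e^{1/4}$. Since $0\le d\le1$, the argument in (c) also gives $\|\Delta g\|_2\le2[g]$. Hence $\|\Delta f\|_2\le2K(\varepsilon,f)$, and the first bound follows.

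For the second, put $m_j=\int_{j-1}^{j+1}|f'|$. On $[j,j+1]$ the function $\Delta f$ is bounded by $m_j$ and has variation at most $2m_j$. Apply (b) and $\sum m_j^2\le4\|f'\|_2^2$. ∎

Consequently, if a Fourier multiplier $\mathcal T$ has norm at most $m_p$ on the $p$-th band, then
$$[\mathcal Tf]\le C\sum_pm_pe_p(f),\tag{4}$$
where, for every $r>0$,
$$e_p(f)\le C(1+\sqrt{2^pr})K(r,f),\qquad e_p(f)\le C\min\{2^{p/2},2^{p\eta}\}\|f\|_Y.\tag{5}$$

The next lemma shows that $M$ causal filters on separated time scales add up like $\sqrt M$.

**Lemma 4.** Let $R_0>0$ and $R_j\ge2R_{j-1}$ for $1\le j\le M$. Let $S_j$ be smooth matrix functions supported in $[2R_{j-1},R_j]$, and put $\mathcal T_jf=S_j'*f$. Suppose that $|S_j|\le1$ and
$$[\mathcal T_jf]+\sqrt{R_{j-1}}\,\|(\mathcal T_jf)'\|_2\le K(R_{j-1},f)\qquad(f\in L^2).\tag{6}$$
Then $\big[\sum_j\mathcal T_jf\big]\le C\sqrt M\,K(R_0,f)$.

**Proof.** By (6), $\sum_j[\mathcal T_jf]\le CR_0^{-1/2}\|f\|_2$. It is therefore enough to show that $[g]\le1$ implies $[\sum_j\mathcal T_jg]\le C\sqrt M$.

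*Step 1: decomposition into steps.* For $i\in\mathbb Z$, take the minimizer for $V_{2^i}(g)$. Cut the line wherever its cumulative variation passes a multiple of $2^i$. This gives a step function within $2^{i+1}$ of $g$, with at most $2^{-i}V_{2^i}(g)$ jumps. Replace its values of norm at most $2^{i+2}$ by zero, and call the result $s_i$.

Then $|g-s_i|\le6\cdot2^i$, and $s_i=0$ almost everywhere on $\{|g|\le2^{i+1}\}$. So $s_i$ has compact support and vanishes for large $i$. For $g_i=s_i-s_{i+1}$, with jump set $\mathcal J_i$, we obtain
$$g=\sum_ig_i,\qquad|g_i|\le C2^i,\qquad\sum_i|g_i|\le C|g|,\qquad\sum_i4^i\,\#\mathcal J_i\le C.\tag{7}$$

An interval $I$ between consecutive points of $\mathcal J_i$ has *class* $i(I)=i$. Let $c_I$ be the value of $g_i$ on it. Every family $\mathcal F$ of such intervals satisfies
$$K\Big(r,\sum_{I\in\mathcal F}c_I1_I\Big)^2\le C\sum_{I\in\mathcal F}4^{i(I)}\min\{1,|I|/r\}.\tag{8}$$
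Indeed, the intervals with $|I|\le r$ contribute a function of squared $L^2$ norm at most $C\sum4^{i(I)}|I|$, because the amplitudes are geometric in $i$. For the remaining intervals, discarding the classes with $2^i\le a/C$ gives $V_a\le C\sum_{2^{i(I)}>a/C}2^{i(I)}$. The integral of this bound is at most $C\sum4^{i(I)}$.

Call an interval $I=(l,b)$ of class $i$ *$j$-free* if
$$|I|>R_j\quad\text{and}\quad\mathcal J_i\cap[b+R_{j-1},b+R_j]=\emptyset .$$
Write $g=f_j+\tilde f_j$, where $f_j$ collects the $j$-free intervals of all classes.

*Step 2: intervals that are not free.* Fix a class $i$, and give $I$ the weight $\min\{1,|I|/R_{j-1}\}$ at scale $j$. The weights of one interval, summed over all $j$ with $|I|\le R_j$, total at most 3.

Suppose that $|I|>R_j$ but $I$ is not $j$-free. Then $[b,b+R_j]$ contains class-$i$ intervals of total length at least $R_{j-1}$. Each has length at most $R_j$, and their weights total at least 1. These windows are disjoint for distinct long intervals $I$.

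Hence all non-free pairs $(I,j)$ of class $i$ have total weight at most $6\,\#\mathcal J_i$. By (7) and (8), $\sum_jK(R_{j-1},\tilde f_j)^2\le C$. Now (6) and the Cauchy–Schwarz inequality give
$$\sum_j[\mathcal T_j\tilde f_j]\le C\sqrt M.$$

*Step 3: free intervals.* Put $v_j=\mathcal T_jf_j=\sum_iv_{ij}$, where
$$v_{ij}(t)=\sum_{I=(l,b)\ j\text{-free of class }i}\big(S_j(t-l)-S_j(t-b)\big)c_I.$$
By (6)–(8),
$$[v_j]+\sqrt{R_{j-1}}\|v_j'\|_2\le C.\tag{9}$$

Fix $i$ and $t$. At most one free pair $(I,j)$ has $S_j(t-l)\ne0$, since this forces $t\in I$ and determines $j$. At most one has $S_j(t-b)\ne0$. For equal $j$, this holds because right endpoints are more than $R_j$ apart. A second pair with $j'<j$ would have its right endpoint in $[b+R_{j-1},b+R_j]$, contrary to freeness. Therefore
$$\sum_j|v_{ij}(t)|\le C_02^i$$
for an absolute constant $C_0$.

For $a>0$, let $\mathcal J(a)$ be the union of the sets $\mathcal J_i$ with $2C_02^i>a$, and let $n(a)$ be its cardinality. By (7), $\int_0^\infty a\,n(a)\,da\le C$. The sets $\Omega_j(a)=\mathcal J(a)+(0,R_j)$ increase with $j$. Outside $\Omega_j(a)$ only classes with $2C_02^i\le a$ contribute to $v_j$, so
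$$\sum_{j:\,t\notin\Omega_j(a)}|v_j(t)|\le a.$$

Define $\tilde v_j$ to be $v_j$ on $\Omega_{j-1}(a)$, the minimizer for $V_a(v_j)$ on $\Omega_j(a)\setminus\Omega_{j-1}(a)$, and zero elsewhere. The middle sets are disjoint, so $|\sum_j(v_j-\tilde v_j)|\le2a$. Also $|v_j-\tilde v_j|\le a$ and $v_j$ is continuous. Thus $\tilde v_j$ jumps by at most $2a$ at each of the at most $4n(a)$ boundary points. It follows that
$$V_{2a}\Big(\sum_jv_j\Big)\le\sum_j\Big(V_a(v_j)+8a\,n(a)+\int_{\Omega_{j-1}(a)}|v_j'|\Big).$$

Integrate in $a$. The last term becomes $\int|v_j'|w_j$, where $w_j(t)$ is the length of the interval $\{a:t\in\Omega_{j-1}(a)\}$. We have
$$\|w_j\|_2^2=\int_0^\infty2a|\Omega_{j-1}(a)|\,da\le CR_{j-1}.$$
By (9), each $j$ contributes at most $C$. Hence $[\sum_jv_j]^2\le CM$. ∎

**Lemma 5.** There is $\eta=\eta(\alpha,\mu)\in(0,1/(4L)]$ with the following property. Let $G$ be a real strictly proper rational matrix without poles in $\operatorname{Re}\lambda\ge0$, and let $k\in L^1(0,\infty)$ have Laplace transform $G(s^\alpha)$.

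(a) If $|G(\lambda)|\le1$ on $\operatorname{Re}\lambda\ge0$, then $\|k*f\|_Y\le C\sqrt\Theta\,\|f\|_Y$.

(b) If $|\lambda G(\lambda)|\le1$ there, then $\|\Delta(k*f)\|_Y\le C\|f\|_Y$.

**Proof.** Put $\vartheta=\frac\pi2(1+\delta/2)$, so that $\alpha\vartheta\le\pi/2$ and $\cos\vartheta\le-\delta/2$. Suppose that a Laplace transform extends holomorphically to $|\arg s|\le\vartheta$ and is bounded there by $|s|^{-\nu}$, with $0<\nu\le2$. Invert it along the boundary of $\{|\arg s|\le\vartheta,\ |s|\ge1/t\}$. The $j$-th derivative of the original function is then bounded by
$$Ct^{\nu-1-j}\Big(1+\int_1^\infty u^{j-\nu}e^{-\delta u/2}du\Big),\qquad j=0,1,2.\tag{10}$$

(a) Plancherel's theorem gives $\|k*f\|_2\le\|f\|_2$. It remains to estimate $K(r,k*f)$ for $r\le1$.

*Case $L\le\ell$.* Take $\eta=1/(4L)$. By (4) and (5), the bands of $k*f$ with $2^p\le1/r$ have total seminorm at most $C\eta^{-1}r^{-\eta}\|f\|_Y$. By Lemma 3(c), the rest has $L^2$ norm at most $C\sqrt rK(r,f)$. So the gain is at most $CL$. Moreover $L^2\le4\Theta$, since either $\alpha\ge1/2$ or $L\le\ell\le2$.

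*Case $L>\ell$.* Put
$$\beta=e^{\ell/\alpha}\ge e/\delta,\qquad M=\lceil\alpha L/\ell\rceil,\qquad\eta=\frac1{4M\log\beta}\le\frac1{4L}.$$
Let $S(t)=\int_0^tk$, extended by zero to $t<0$. By (10),
$$|S|\le C\ell,\qquad|S'(t)|\le C(\delta t)^{-1},\qquad|S''(t)|\le C(\delta t)^{-2}.\tag{11}$$
If $\alpha\le1/2$, Cauchy's estimate gives $|\frac d{ds}G(s^\alpha)|\le C\alpha/|s|$ on the sector. Applying (10) to $tk(t)$ then gives
$$|k(t)|\le C\alpha/t\qquad(\alpha\le1/2).\tag{12}$$

Fix a smooth function $0\le\zeta\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Set $\zeta_j(t)=\zeta(\beta^jt)$ and $k_j=(S\zeta_j)'$. We claim that
$$|\hat k_j(\omega)|\le C\min\{1,\beta^{-j}|\omega|\},\qquad|\hat k(\omega)-\hat k_j(\omega)|\le C\delta^{-2}\beta^j/|\omega|.\tag{13}$$
The $L^2$ bound, applied to the input $x1_{[0,u]}$, gives $\int_0^u|S(t)x|\,dt\le u|x|$ for every vector $x$. Hence $|\widehat{S\zeta_j}|\le C\beta^{-j}$ and $|\widehat{S\zeta_j'}|\le C$. Also $|\widehat{k\zeta_j}|\le C\|\hat\zeta\|_1$. These bounds prove the first estimate. The second follows from $\|(S(1-\zeta_j))''\|_1\le C\delta^{-2}\beta^j$, which is a consequence of (11).

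Put $S_j=S(\zeta_j-\zeta_{j+1})$ and $r_j=2\beta^{-j-3}$. Then $S_j$ is supported in $[2r_j,r_{j-3}]$, $|S_j|\le C\ell$, and
$$|\widehat{S_j'}(\omega)|\le C\min\{1,\ \beta^{-j}|\omega|,\ (r_j|\omega|)^{-1}\}.$$
We next check that
$$[S_j'*f]+\sqrt{r_j}\,\|(S_j'*f)'\|_2\le C\ell K(r_j,f).\tag{14}$$
The derivative term is covered by Lemma 3(c). For $\alpha\ge1/2$, the first term is covered by (4) and (5), because $\log\beta\le2\ell$. For $\alpha<1/2$, (11) and (12) give $\|S_j'\|_1\le C$. Then $[S_j'*g]\le C[g]$, while Lemma 3(b) gives $[S_j'*(f-g)]\le Cr_j^{-1/2}\|f-g\|_2$. This proves (14).

For an integer $b\ge0$, split the indices $bM\le j<(b+1)M$ into residue classes modulo 3. In reverse order, and after division by $C\ell$, each class satisfies the hypotheses of Lemma 4. Hence
$$[(k_{bM}-k_{(b+1)M})*f]\le C\ell\sqrt M\,K(\beta^{-(b+3)M},f)\le C\ell\sqrt M\,e^{b/4}\|f\|_Y.$$
Further, (4), (5), (13) and $\eta\le1/(4\ell)$ give $[(k-k_0)*f]\le C\ell\|f\|_Y$.

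Given $r\le1$, take the least $b\ge0$ with $\beta^{-bM}\le r$. Then $e^{b/4}\le Cr^{-\eta}$, and summing the preceding bounds gives
$$[(k-k_{bM})*f]\le C\ell\sqrt M\,r^{-\eta}\|f\|_Y.$$
By (13) and Lemma 3(c), $\|k_{bM}*f\|_2\le C\sqrt rK(r,f)$. So the gain is at most $C\ell\sqrt M$. Finally $\ell^2M\le\ell^2+\alpha L\ell\le C\Theta$, since either $\alpha\ge1/2$ or $\ell\le2$.

(b) By Lemma 3(d), it suffices to write $k*f=z_0+z_1$ with $\|z_0'\|_2+\|z_1\|_Y\le C\|f\|_Y$.

For $\alpha\ge1/2$, let $z_0$ contain the frequencies $|\omega|<1$. Since $|\hat k|\le|\omega|^{-\alpha}$, both $\|z_0'\|_2$ and $\|z_1\|_2$ are at most $\|f\|_2$. By (4) and (5), $[z_1]\le C\sum_{p\ge0}2^{p(\eta-1/2)}\|f\|_Y\le C\|f\|_Y$.

For $\alpha<1/2$, Cauchy's estimate gives $|\frac d{ds}G(s^\alpha)|\le C\alpha|s|^{-1-\alpha}$. By (10), $|k(t)|\le C\alpha t^{\alpha-1}$ and $|k'(t)|\le Ct^{\alpha-2}$. Thus $\|k\zeta\|_1+\|(k(1-\zeta))'\|_1\le C$. Take $z_1=(k\zeta)*f$ and use Lemma 3(a). ∎

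## 3. Main results

A range of valid parameters is established first. Counterexamples then show that this range can be enlarged by constant factors at most.

### 3.1. Robust stability

**Theorem 1.** There are absolute constants $c_1,C_1>0$ such that, for all $0<\alpha<1$, $\tau>0$ and $0\le\mu<1$, every pair with
$$h\ge C_1\tau^\alpha,\qquad0<\theta\le c_1/\Theta\tag{15}$$
is valid.

**Proof.** Rescaling time replaces $(A,B,\tau)$ by $(\tau^\alpha A,\tau^\alpha B,1)$. The form (3) is unchanged if $P$, $Z$ and $h$ are divided by $\tau^\alpha$. So assume $\tau=1$, and take $c_1\le1/4$. Choose coordinates in which $2\theta Q+h^{-1}Z=I$.

Suppose that $\lambda x=Ax+By$ with complex $x,y$ and $\operatorname{Re}\lambda\ge0$. Put $w=x-y$. From (3) and $|y|_Q^2\le2|x|_Q^2+2|w|_Q^2$,
$$\tfrac12|x|_Q^2+h|\lambda|^2|x|_Z^2\le|w|^2,$$
with strict inequality unless $x=y=0$. Taking $w=0$ shows that $\bar A=A+B$ is Hurwitz.

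In general $x=G(\lambda)w$, where $G(\lambda)=-(\lambda I-\bar A)^{-1}B$. Write $G=2\theta QG+h^{-1}ZG$. Since $2\theta Q\le I$ and $h^{-1}Z\le I$,
$$|2\theta QG(\lambda)|\le2\sqrt\theta,\qquad|\lambda h^{-1}ZG(\lambda)|\le1/h.$$
Let $k$ be the kernel of $G(s^\alpha)$. For suitable $c_1$ and $C_1$, Lemmas 3(d) and 5 give
$$\|\Delta(k*f)\|_Y\le C\big(\sqrt{\theta\Theta}+1/h\big)\|f\|_Y\le\tfrac12\|f\|_Y.\tag{16}$$

Now let $x$ solve (1). Put $x^0=\phi$ on $[-1,0]$ and $x^0(t)=E_\alpha(\bar At^\alpha)\phi(0)$ for $t>0$. Let $w=\Delta x$ and $f_0=\Delta x^0$ for $t\ge0$, both extended by zero. Variation of constants gives
$$x=x^0+k*w,\qquad w=f_0+\Delta(k*w).\tag{17}$$
By Lemma 2(a), $x^0$ tends to zero and has an integrable derivative on $(0,\infty)$. So $f_0\in L^1\cap L^\infty$.

Split $k=k_s+k_r$, with $k_s\in C_c^\infty(0,\infty)$ and $\|k_r\|_1\le\sqrt\varepsilon/4$. The equation $w_0=f_0+\Delta(k_r*w_0)$ is solved in $L^2$ by contraction. By Lemma 3(d), $\Delta(k_s*w_0)$ has finite $Y$ norm. By (16), the Neumann series for
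$$w_1=\Delta(k_s*w_0)+\Delta(k*w_1)$$
converges in $L^2$. Then $w_0+w_1$ solves the second equation of (17) and vanishes for $t<0$.

Such a solution is unique in $L^2_{\rm loc}$, because the operator is causal and contractive under a sufficiently strong exponential weight. Hence $w=w_0+w_1$, and $\|w\|_2$ is bounded by a multiple of $\|\phi\|_\infty$.

It follows that $x^0+k_s*w$ is bounded by a multiple of $\|\phi\|_\infty$ and tends to zero. Also $|k_r*w(t)|\le\frac12\sup_{s\le t}|x(s)|$, so (17) gives the required bound on $\sup|x|$. Taking upper limits in (17) then yields $\limsup|x|\le\frac12\limsup|x|$. Thus $x(t)\to0$. ∎

**Corollary 1.** Represent an interval family as in [1], by $A=A_0+M_AF_AR_A$ and $B=B_0+M_BF_BR_B$ with constant $F_A,F_B$ of norm at most one. Let $\Psi_0$ be the form (2) for $(A_0,B_0)$, and let (15) hold. Suppose that, for some choice of the variables in (2) and some $\nu>0$, the form
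$$\Psi_0+\nu\big(|R_Ax|^2+|R_By|^2-|u|^2\big)-2X^TT\,[M_A\ \ M_B]\,u$$
is negative definite. Then every member of the family is asymptotically stable for every $d\in\mathcal D(\tau,\mu)$.

**Proof.** Substituting $u=(F_AR_Ax;F_BR_By)$ shows that each member satisfies $\mathrm{LMI}(h,\theta)$. ∎

### 3.2. Limits of improvement

**Theorem 2.** There is an absolute constant $C_2$ such that the following hold for all $0<\alpha<1$, $\tau>0$ and $0\le\mu<1$.

(a) If $0<h<\tau^\alpha/\pi$, some scalar system satisfies $\mathrm{LMI}(h,\theta)$ for every $\theta>0$ but is not asymptotically stable for $d\equiv\tau$.

(b) If $\theta>C_2/\Theta$, there are a diagonal Hurwitz matrix $A$, a rank-one matrix $B$ and a smooth periodic $d\in\mathcal D(\tau,\mu)$ such that $\mathrm{LMI}(h,\theta)$ is feasible for every $h>0$ and (1) has an unbounded solution.

**Proof.** (a) For $A=0$, $B=-b$, $P=1/(bh)$, $Q=0$ and $Z=1$, the form (3) equals
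$$-h^{-1}\big(x^2+(1-b^2h^2)y^2\big).\tag{18}$$
Take $b=\pi\tau^{-\alpha}$ and apply Lemma 2(b).

(b) Feasibility will follow from Lemma 1(b), whose hypothesis is invariant under time scaling. So assume $\tau=2$. Put
$$\Xi=\alpha\log(1/\varepsilon),\qquad J=\min\{L,\ell\}.$$
Considering $\alpha\ge1/2$ and $\alpha<1/2$ separately shows that $J\le2(\Xi+1)$.

If $\Xi$ is below an absolute threshold, then $\Theta\le C$, and a large $C_2$ forces $\theta>1$. In that case take $A=-1$, $1<B<\sqrt\theta$ and $d\equiv0$. From now on, $\Xi$ exceeds a sufficiently large absolute constant.

The construction alternates two passes around the loop. The first turns a constant into a train of peaks. The second adds these peaks at a single instant.

*Step 1: the filter.* For a sufficiently small absolute constant $\rho_0$, set
$$\rho=\rho_0e^{-J/100},\qquad R=\rho^{-4},\qquad m=\Big\lfloor\frac{\Xi}{10\log(1/\rho)}\Big\rfloor.$$
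Then $m\ge1$ and $m\ge c\,\Xi/J$. Define
$$\sigma(u)=\log_+\frac1{\max\{|u-1|,\rho\}},\qquad\kappa(u)=\frac d{du}\sum_{j=1}^m\sigma(R^ju).$$
The function $\sigma$ is supported in $[0,2]$. It satisfies $\|\sigma'\|_1=2\log(1/\rho)$, $\operatorname{Var}\sigma'=4/\rho$, and
$$|\widehat{\sigma'}(\omega)|=2\Big|\int_\rho^1\frac{\sin\omega t}t\,dt\Big|\le\min\Big\{2|\omega|,\ 4,\ \frac4{\rho|\omega|}\Big\}.$$
Sum over the separated scales $R^j$. The Laplace transform $H$ of $\kappa$ then satisfies $|H|\le C$ on $\operatorname{Re}\lambda\ge0$. Also $\|\kappa\|_1\le\Xi/5$ and $V:=\operatorname{Var}\kappa\le8e^{\Xi/2}$.

With $\xi$ from Lemma 2(c), put
$$k(t)=\mathbb E\big[\alpha t^{\alpha-1}\xi\,\kappa(t^\alpha\xi)\big]\quad(t>0),\qquad S(t)=\int_0^tk,\tag{19}$$
and $k=0$ for $t<0$. The map $\kappa\mapsto k$ is an $L^1$ contraction.

For fixed $\xi$, the function inside the expectation has $L^1$ norm at most $\xi Vu^\alpha$ on $(0,u)$, and variation at most $2\xi Vu^{\alpha-1}$ on $[u,\infty)$. Since $\mathbb E\xi\le2$,
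$$\|k-k(\cdot-u)\|_1\le10Vu^\alpha\le80e^{-\Xi/2}\qquad(0<u\le\varepsilon).$$

*Step 2: the peaks.* We have $S(t)=\sum_{j=1}^mF(R^jt^\alpha)$, where $F(z)=\mathbb E\sigma(z\xi)\ge0$. Put $z_*=\mathbb E\xi/\mathbb E\xi^2\in[1/3,2]$. Then
$$v:=\mathbb E(z_*\xi-1)^2=1-\frac{\Gamma(1+2\alpha)}{2\Gamma(1+\alpha)^2}\le\min\{\tfrac12,C\delta\}.$$
The first bound is log-convexity of $\Gamma$. The second holds because the expression is smooth on $[0,1]$ and vanishes at $\alpha=1$. Jensen's inequality now gives
$$F(z_*)\ge s_*:=-\tfrac12\log(\rho^2+v).$$
Here $s_*\ge\frac12\log\frac43$ and $s_*\ge cJ$.

Next, $E_\alpha(-z)\le1/z$. Indeed, $E_\alpha(-t^\alpha)$ is positive and decreasing, and its fractional integral of order $\alpha$ equals $1-E_\alpha(-t^\alpha)\le1$. Since $\sigma(u)\le\rho^{-1}\min\{u,e^{2-u}\}$, we get
$$F(z)\le8\rho^{-1}\min\{z,1/z\}.$$
Define $p_j^\alpha=z_*R^{-j}$ and $q_j^\alpha=R^{-j-1/2}$. Then
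$$0<q_m<p_m<q_{m-1}<\dots<p_1<q_0<1,\qquad S(p_j)\ge s_*,\qquad0\le S(q_j)\le32\rho.$$

The points $1-p_j$ and $1-q_j$, for $1\le j\le m$, divide $[0,1]$ into $2m+1$ intervals. Let $\psi_2$ be the nondecreasing step function taking the successive values $q_m,p_m,\dots,p_1,q_0$ on them. It takes a peak value precisely when $1-t$ lies in some $(q_j,p_j)$. For small $\rho_0$, therefore,
$$\Lambda:=\int_0^1k(1-t)S(\psi_2(t))\,dt\ge ms_*(s_*-32\rho)-64m\rho\log\frac1\rho\ge\frac{ms_*^2}4\ge c\,\Theta.$$

Now replace $\kappa$ by a sufficiently close $L^1$ approximation that is a real linear combination of decaying exponentials, and keep $\psi_2$ fixed. After adjusting constants, we have
$$|H|\le C,\quad\|k\|_1\le\Xi,\quad\sup_{0<u\le\varepsilon}\|k-k(\cdot-u)\|_1\le\varpi:=100e^{-\Xi/2},\quad\Lambda\ge\max\{4,c\Theta\}.\tag{20}$$
Moreover $H(\lambda)=\mathbf c^T(\lambda I-A)^{-1}\mathbf b$ with $A$ diagonal and Hurwitz. Applying Lemma 2(c) to each exponential shows that (19) is the kernel of $H(s^\alpha)$.

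*Step 3: admissible changes of time.* Let $\mathcal Tu(t)=\int_0^tk(t-s)u(s)\,ds$ on $[0,1]$. Give $C[0,1]$ the norm
$$\|f\|_*=\max\Big\{\Xi^{-1}\|f\|_\infty,\ \ \varpi^{-1}\sup_{|t-s|\le\varepsilon}|f(t)-f(s)|\Big\}.$$
By (20), $\|\mathcal Tu\|_*\le\|u\|_\infty$.

Put $\psi_1\equiv1$. For $i=1,2$, choose a smooth nondecreasing $\tilde\psi_i$ that equals 0 near 0, equals 1 near 1, and agrees with $\psi_i$ outside a set of small measure. Set
$$\chi_i(t)=\varepsilon t+(1-\varepsilon)\tilde\psi_i(t).$$
Then $\chi_i'\ge\varepsilon$, and $|\chi_i-\psi_i|\le\varepsilon$ outside the exceptional set. Since $k\in L^1$, this set can be made so small that
$$\|\mathcal T(f\circ\chi_i-f\circ\psi_i)\|_*\le2\varpi\|f\|_*\qquad\text{for all }f\in C[0,1].$$

Define $\mathcal Mf=\mathcal T\big((\mathcal T(f\circ\chi_1))\circ\chi_2\big)$, and define $\mathcal M_0$ in the same way with $\psi_1,\psi_2$. Each pass has norm at most $\Xi$, so
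$$\|\mathcal M-\mathcal M_0\|_*\le4\Xi\varpi\le\Xi^{-2}.$$
Also $\mathcal M_0f=f(1)g$, where $g=\mathcal T(S\circ\psi_2)$ satisfies $g(1)=\Lambda$ and $\|g\|_*\le\Xi$.

If $\|f\|_*\le\Xi f(1)$, it follows that
$$(\mathcal Mf)(1)\ge(\Lambda-1)f(1),\qquad\|\mathcal Mf\|_*\le(\Xi+1)f(1)\le\Xi\,(\mathcal Mf)(1).$$
This cone is therefore invariant, and it contains the constant function $\mathbf 1$. Hence
$$(\mathcal M^j\mathbf 1)(1)\ge(\Lambda/2)^j.\tag{21}$$

*Step 4: closing the loop.* For integers $j\ge0$ and $0\le t\le1$, set
$$d(j+t)=1+t-\chi_i(t),$$
with $i=1$ for even $j$ and $i=2$ for odd $j$. This delay is smooth, 2-periodic, and belongs to $\mathcal D(2,\mu)$.

Take $B=\gamma\mathbf b\mathbf c^T$ and a constant initial function with $\mathbf c^T\phi=1$. The output $y=\mathbf c^Tx$ satisfies
$$y(t)=y^0(t)+\gamma\int_0^tk(t-s)\,y(s-d(s))\,ds,\tag{22}$$
where $y^0$ is bounded and independent of $\gamma$.

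The memory of earlier passes could cancel the growth in (21). We exclude this by averaging over $\gamma$. The delayed argument maps $[j,j+1]$ onto $[j-1,j]$. By induction, $y$ on $[j-1,j]$ is a polynomial in $\gamma$ of degree at most $j$, and only the integral over the current unit interval contributes to the top coefficient. Thus $y(2j)$ has degree $2j$ and leading coefficient $(\mathcal M^j\mathbf 1)(1)$.

Put $\gamma=4\Lambda^{-1/2}\cos\varphi$. Since $2|\cos\varphi-z|=|e^{2i\varphi}-2ze^{i\varphi}+1|$, Jensen's formula gives
$$\frac1\pi\int_0^\pi\log|\cos\varphi-z|\,d\varphi\ge-\log2\qquad(z\in\mathbb C).$$
Factoring the polynomial and using (21), we obtain
$$\frac1\pi\int_0^\pi\frac{\log|y(2j)|}j\,d\varphi\ge\log2.$$
By (22), the integrands are bounded above uniformly in $j$ and $\varphi$. The reverse Fatou lemma gives a $\varphi$ with $\limsup_jj^{-1}\log|y(2j)|>0$. The corresponding solution is unbounded.

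Finally, $|\gamma H|^2\le C/\Lambda\le C_2/\Theta<\theta$ on $\operatorname{Re}\lambda\ge0$. Lemma 1(b) gives feasibility for every $h$. ∎

**Corollary 2.** Let $g^*(\alpha,\mu)$ be the supremum of the numbers $g$ with the following property: in every dimension, if $A$ is Hurwitz and
$$\sup_{\operatorname{Re}\lambda\ge0}|B_2(\lambda I-A)^{-1}B_1|<g,$$
then (1) with $B=B_1B_2$ is asymptotically stable for all $d\in\mathcal D(\tau,\mu)$. Then, for every $\tau>0$,
$$\sqrt{c_1/\Theta}\le g^*(\alpha,\mu)\le\sqrt{C_2/\Theta}.$$

**Proof.** The lower bound follows from Lemma 1(b) and Theorem 1. For each $\theta>C_2/\Theta$, the unstable system of Theorem 2(b) has gain below $\sqrt\theta$. ∎

## 4. Numerical examples

### 4.1. Example 1 (the delay coefficient)

Take $\alpha=0.3$ and $\tau=0.1$, the values used in the first example of [1], and consider
$$D^{0.3}x(t)=-5x(t-0.1).$$
By (18), $\mathrm{LMI}(0.1,1-\mu)$ is feasible for every $0\le\mu<1$, with $P=2$, $Q=0$ and $Z=1$. However,
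$$5\cdot0.1^{0.3}\approx2.51>1.34\approx(0.85\pi)^{0.3}.$$
By Lemma 2(b), the system is not asymptotically stable.

Thus Remark 1 of [1], on which both theorems of that paper rest, is false as stated. Its functional contains a double integral of $\dot x$, which the transfer lemma quoted there from [3] does not cover. Theorem 1 and Corollary 1 provide a corrected test.

### 4.2. Example 2 (the rate coefficient)

Table 1 compares the classical penalty $1/(1-\mu)$ with the optimal order $\Theta$. Since $c_1$ and $C_2$ have not been evaluated, the table compares growth rates and does not give design values.

Table 1. Growth of the rate penalty.

| $\mu$ | $1/(1-\mu)$ | $\Theta$, $\alpha=0.05$ | $\Theta$, $\alpha=0.3$ | $\Theta$, $\alpha=0.99$ |
|---|---|---|---|---|
| $0.9$ | $10$ | 1.17 | 2.34 | 11.8 |
| $0.999$ | $10^3$ | 1.42 | 4.22 | 44.9 |
| $1-10^{-6}$ | $10^6$ | 1.78 | 7.03 | 83.2 |

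## 5. Conclusion

For Caputo systems of order $0<\alpha<1$ with one rate-bounded delay, the coefficients that make the LMI of [1] valid in all dimensions have been determined up to absolute constants. The delay coefficient must be at least of order $\tau^\alpha$. The rate coefficient can be of order $1/\Theta$ and no larger. At fixed fractional order, the admissible loop gain therefore decays only like the inverse square root of $\log\frac e{1-\mu}$. The best constants, and the corresponding limits in a fixed state dimension, are not determined here.

## 6. References

1. Badri P, Sojoodi M. LMI-based robust stability and stabilization analysis of fractional-order interval systems with time-varying delay. arXiv:1909.08415, 2019.
2. He Y, Wu M, She J-H, Liu G-P. Parameter-dependent Lyapunov functional for stability of time-delay systems with polytopic-type uncertainties. *IEEE Transactions on Automatic Control* 2004; **49**(5): 828–832.
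3. Badri V, Tavazoei MS. Stability analysis of fractional order time-delay systems: constructing new Lyapunov functions from those of integer order counterparts. *IET Control Theory & Applications* 2019. doi:10.1049/iet-cta.2018.5325.
4. Thinh LV, Tuan HT. A generalized fractional Halanay inequality and its applications. arXiv:2410.09370, 2024.
5. Kao C-Y, Rantzer A. Stability analysis of systems with uncertain time-varying delays. *Automatica* 2007; **43**(6): 959–970.
6. Pfifer H, Seiler P. An overview of integral quadratic constraints for delayed nonlinear and parameter-varying systems. arXiv:1504.02502, 2015.
7. Talitckii A, Tognetti ES, Seiler P, Peet MM. A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization. arXiv:2610.37354, 2026.
8. Bergh J, Peetre J. On the spaces $V_p$ ($0<p\le\infty$). *Bollettino dell'Unione Matematica Italiana* 1974; **10**: 632–648.
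9. Łochowski RM. On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloquium Mathematicum* 2013; **132**: 121–138.
10. Vishik M. Hydrodynamics in Besov spaces. *Archive for Rational Mechanics and Analysis* 1998; **145**: 197–214.
11. Matignon D. Stability results for fractional differential equations with applications to control processing. *Computational Engineering in Systems Applications* 1996; **2**: 963–968.
12. Čermák J, Horníček J, Kisela T. Stability regions for fractional differential systems with a time delay. *Communications in Nonlinear Science and Numerical Simulation* 2016; **31**: 108–123.
13. Pollard H. The completely monotonic character of the Mittag-Leffler function $E_a(-x)$. *Bulletin of the American Mathematical Society* 1948; **54**: 1115–1116.
14. Boyd S, El Ghaoui L, Feron E, Balakrishnan V. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.
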